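\documentclass{siamart220329}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\bx}{\bar{\boldsymbol{x}}}
\newcommand{\wx}{\widehat{\boldsymbol{x}}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vc}{\boldsymbol{c}}
\newcommand{\vh}{\boldsymbol{h}}
\newcommand{\vn}{\boldsymbol{n}}
\newcommand{\vomega}{\boldsymbol{\omega}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\HS}{\mathrm{HS}}

\title{Windowed Hankel Penalty for Separation-Free Sparse Recovery with Randomly Oversampled DCT Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomly oversampled discrete cosine transform (DCT) matrices are a standard hard test for sparsity-promoting penalties, because their coherence tends to one as the refinement factor $F$ grows. This paper introduces a windowed Hankel penalty, a norm that can be minimized by semidefinite programming. Suppose that an $m\times n$ oversampled DCT matrix is built from $m\ge Cs\log^4(2s)\log(2n)$ independent uniform sampling points. We prove that, with probability at least $1-1/n$, the penalty recovers every $s$-sparse vector exactly from noise-free data, simultaneously for all $F\ge1$. No separation of the support and no condition on signs or magnitudes is required. The number of measurements is optimal up to logarithmic factors. For noisy data and compressible signals, we bound the error of the synthesized cosine sum on the first quarter of the sampling interval, with a constant independent of $F$. If the nonzero magnitudes lie in a known range $(\mu,1]$ and the noise-free data are available to polynomially many digits, the support is found in time polynomial in $m$, $n$, $\log F$ and $\log(1/\mu)$. One least squares step then gives the global minimizer of the truncated Huber model for all sufficiently small thresholds.
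\end{abstract}

\begin{keywords}
sparse signal recovery, oversampled DCT, coherent dictionary, super-resolution, Hankel operator, truncated Huber penalty
\end{keywords}

\begin{MSCcodes}
94A12, 90C22, 42A10, 65K10
\end{MSCcodes}

\section{Introduction}
Sparse signal recovery asks for a vector $\bx\in\rr^n$ with at most $s$ nonzero entries, given $m<n$ linear measurements
\[
\vb=A\bx\qquad\text{or}\qquad \vb=A\bx+\vn,
\]
where $\vn$ is noise. The usual approach minimizes a penalty over the vectors that fit the data. The $L_1$ norm \cite{CDS} works well when the columns of $A$ are weakly correlated. For strongly correlated columns, many non-convex penalties have been proposed, including $L_1$-$L_2$ \cite{YLHX}, transformed $L_1$ \cite{ZX} and $L_1/L_2$ \cite{RWDL}. Yang, Morigi, Ng and Wen \cite{YMNW} recently studied the truncated Huber ($TH$) model
\begin{equation}\label{TH}
\min_{A\vx=\vb}\ \Phi_\mu(\vx),\qquad \Phi_\mu(\vx)=\sum_{j=1}^n\min(1,x_j^2/\mu^2).
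\end{equation}
Under a spark condition, their block coordinate descent (BCD) method reaches a local minimizer in finitely many steps. This does not say whether that point is $\bx$.

All these penalties are tested on the randomly oversampled DCT matrix
\begin{equation}\label{DCT}
A_{ij}=\frac1{\sqrt m}\cos\Big(\frac{2\pi j\gamma_i}{F}\Big),\qquad 1\le i\le m,\quad 1\le j\le n,
\end{equation}
where $\gamma_1,\dots,\gamma_m$ are independent and uniform on $[0,1]$. For large $F$, neighboring columns are almost parallel and the restricted isometry property fails. Experiments often keep the nonzero entries a multiple of $F$ apart, whereas \cite{YMNW} draws the support at random. This raises the question of whether an efficient method can recover \emph{every} $s$-sparse vector, for \emph{every} $F$, from about $s$ measurements.

Several lines of work come close. Band-excluded greedy methods \cite{FL}, total variation minimization \cite{CF} and atomic norm minimization \cite{TBSR} are analyzed under a minimum separation of the frequencies. Prony's method needs no separation, but it needs equispaced samples. The closest approach to ours minimizes the nuclear norm of a Hankel matrix \cite{FPST}. Chen and Chi \cite{CC} proved that it completes a signal from $O(s\log^4N)$ random entries out of $N$, under an incoherence condition that deteriorates as frequencies merge; see also \cite{WCXY}. Cai, Qu, Xu and Ye \cite{CQXY} need no such condition, but use Gaussian projections in place of samples. Fourier-sparse interpolation without a frequency gap \cite{CKPS} uses polynomially many samples, at times chosen by the algorithm; a recent bound is $\widetilde O(s^{3.75})$ \cite{CCSW}. Those algorithms approximate the signal on the whole window in time polylogarithmic in the bandwidth, which we do not attempt. Finally, \cite{CMS} treats arbitrary matrices and random supports, and bounds the prediction error. To our knowledge, no polynomial-time method was known to recover all $s$-sparse vectors from $s\,\mathrm{polylog}(n)$ measurements \eqref{DCT} for arbitrary $F$.

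To answer the question, we associate with $\vx$ the cosine sum
\[
f_{\vx}(t)=\sum_{j=1}^nx_j\cos(\nu_jt),\qquad \nu_j=2\pi j/F,
\]
so that $(A\vx)_i=m^{-1/2}f_{\vx}(\gamma_i)$. For a parameter $L\ge1$, put
\begin{equation}\label{window}
T=4L,\qquad Q(u)=\frac{\cosh u}{\cosh L},\qquad w(u)=e^{-Q(u)}.
\end{equation}
The window $w$ is of order one on $[-L,L]$ and decays doubly exponentially outside it. Let $H(\vx)$ be the integral operator on $L^2(\rr)$ with kernel
\[
H(\vx)(u,v)=w(u)\,w(v)\,f_{\vx}\big((u+v)/T\big).
\]
The \emph{windowed Hankel penalty} is its nuclear norm, $\Psi(\vx)=\|H(\vx)\|_*$. For noise-free data we solve
\begin{equation}\label{P0}
\min_{A\vx=\vb}\ \Psi(\vx),
\end{equation}
and for noisy data
\begin{equation}\label{P1}
\min_{\vx}\ \cG(\vx):=\Psi(\vx)+4\beta\|A\vx-\vb\|_2 .
\end{equation}
The parameters $L$ and $\beta$ depend only on an upper bound $s$ for the sparsity.

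Suppose that $m\ge Cs\log^4(2s)\log(2n)$. Then the following statements hold with probability at least $1-1/n$, for all $F\ge1$ at once.
\begin{enumerate}
\item Model \eqref{P0} recovers every $s$-sparse vector exactly (Theorem \ref{exact}).
\item Model \eqref{P1} recovers $f_{\bx}$ in $L^2[0,1/4]$, up to an absolute constant times the noise level and the usual best $s$-term error (Theorem \ref{robust}).
\item Suppose that the data are noise-free and available to polynomially many digits, and that the nonzero magnitudes of the $s$-sparse signal lie in a known range $(\mu,1]$. Then the support is found in polynomial time, and one BCD step gives the global minimizer of \eqref{TH} for all sufficiently small thresholds (Theorem \ref{poly}).
\end{enumerate}
Recovering all $s$-sparse vectors requires $m\ge2s$ when $n\ge2s$, so the number of measurements is optimal up to logarithms. The noise bound concerns $f_{\bx}$ rather than $\bx$, since the coefficients of nearly equal frequencies are inherently ill-conditioned.

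The main obstacle is that $s$ clustered frequencies can imitate a polynomial of degree about $s$. Such a function can concentrate in a layer of width about $s^{-2}$ at the end of the sampling interval, which $m\ll s^2$ uniform samples usually miss. The window \eqref{window} removes this effect for all frequency sets at once (Theorem \ref{conc}). Weights of this kind are classical for orthogonal polynomials \cite{LL}, and related bounds for Gaussian and Laplace weights appear in \cite{EMM}. Our exceptional set is of the type used in Cartan's lemma and in Nazarov's work on exponential sums \cite{Naz}. We also use a null space argument as in \cite{RXH}, and the easy half of Peller's description of nuclear Hankel operators \cite{Pel}.

Section \ref{s2} gives a finite form of the penalty and proves the concentration theorem. Section \ref{s3} derives the recovery guarantees. Section \ref{s4} treats computation and the $TH$ model, and section \ref{s5} concludes.

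\section{Windowed Hankel-penalized model for signal recovery}\label{s2}
We first fix notation. A vector is $(s,\mu)$-sparse if it has at most $s$ nonzero entries, each of magnitude larger than $\mu$. We write $\sigma_s(\vx)$ for the $L_1$ distance from $\vx$ to the set of $s$-sparse vectors. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. A bounded function is identified with the corresponding multiplication operator on complex $L^2(\rr)$. The Hilbert--Schmidt norm satisfies $\|XY\|_*\le\|X\|_{\HS}\|Y\|_{\HS}$. The Fourier transform is $\widehat g(\xi)=\int g(t)e^{-i\xi t}dt$.

In sections \ref{s2} and \ref{s3} we allow arbitrary frequencies:
\begin{equation}\label{gen}
A_{ij}=m^{-1/2}\cos(\nu_j\gamma_i),\qquad 0<\nu_1<\dots<\nu_n\le\Omega .
\end{equation}
The matrices \eqref{DCT} with $F\ge1$ are covered by $\Omega=2\pi n$.

For $|u|\ge L$ we have $Q(u)\ge1+\frac23(|u|-L)$, and for $|u|\le L+1$ we have $Q(u)\le e$. With $V=w^2*w^2$, this gives
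\begin{equation}\label{basic}
\|w\|_2^2\le3L,\qquad V(t)\ge c\,(2L+2-|t|)\quad\text{for }|t|\le2L .
\end{equation}
A change of variables shows that $\|H(\vx)\|_{\HS}^2=\int V(t)f_{\vx}(t/T)^2dt$.

\subsection{Semidefinite form of $\Psi$}
Let $\widetilde k(\nu)=\int w(u)^2\cos(\nu u/T)\,du$, and define $n\times n$ matrices by
\[
(\Gamma_\pm)_{ij}=\tfrac12\big(\widetilde k(\nu_i-\nu_j)\pm\widetilde k(\nu_i+\nu_j)\big).
\]

\begin{lemma}\label{sdp}
The penalty $\Psi$ is a norm, and $\Psi(\vx)\le3L\|\vx\|_1$. With $X=\operatorname{diag}(\vx)$,
\[
\Psi(\vx)=\sum_\pm\big\|\Gamma_\pm^{1/2}X\Gamma_\pm^{1/2}\big\|_*
=\sum_\pm\min\big\{\operatorname{tr}\,\Gamma_\pm(2Y-X):\ Y\succeq0,\ Y\succeq X\big\}.
\]
\end{lemma}
\begin{proof}
Put $c_j(u)=w(u)\cos(\nu_ju/T)$ and $s_j(u)=w(u)\sin(\nu_ju/T)$. Then
\[
H(\vx)=\sum_jx_j\,(c_j\otimes c_j-s_j\otimes s_j).
\]
The bound on $\Psi$ follows from $\|c_j\|_2^2+\|s_j\|_2^2=\|w\|_2^2$. The families $(c_j)$ and $(s_j)$ are linearly independent and orthogonal to each other, with Gram matrices $\Gamma_+$ and $\Gamma_-$. This gives the first formula and shows that $\Psi$ is a norm. The nuclear norm of a symmetric matrix is the least value of $\operatorname{tr}(Y'+Z')$ over its decompositions $Y'-Z'$ with $Y',Z'\succeq0$. Substituting $Y'=\Gamma_\pm^{1/2}Y\Gamma_\pm^{1/2}$ gives the second formula.
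\end{proof}

Thus \eqref{P0} and \eqref{P1} are semidefinite programs. The first formula is a two-sided relative of the trace Lasso \cite{GOB}. It would reduce to the $L_1$ norm if $\Gamma_\pm$ were multiples of the identity.

\subsection{Local windows}
For $a\in\rr$, let $\kappa=Q(a)$ and $y=Q'(a)$. Removing the tangent line of $Q$ at $a$ gives a factorization
\[
w=\theta E,\qquad \theta=e^{-D},\qquad D(u)=Q(u)-\kappa-y(u-a),\qquad E(u)=e^{-\kappa-y(u-a)}.
\]
We call $\theta$ the \emph{local window} at $a$. With $\varphi(v)=e^v-1-v$,
\begin{equation}\label{Dform}
D(a+v)=\tfrac{\kappa+y}2\,\varphi(v)+\tfrac{\kappa-y}2\,\varphi(-v),\qquad |y|\le\kappa\le|y|+1 .
\end{equation}

We use a discrete family of centers. Let $a_0=0$. For $\ell\ge1$, define $a_\ell>0$ by $Q(a_\ell)=\ell^2$, and put $a_{-\ell}=-a_\ell$. In particular $a_1=L$. The objects attached to $a_\ell$ are denoted by $\theta_\ell,E_\ell,y_\ell$. The intervals
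\[
I_0=[-2L,2L],\qquad I_\ell=[2a_\ell,2a_{\ell+1}],\qquad I_{-\ell}=-I_\ell\qquad(\ell\ge1)
\]
tile $\rr$. Since $(\log Q)'=\tanh$ lies in $[2/3,1]$ on $[L,\infty)$,
\begin{equation}\label{spacing}
2\log(j/\ell)\le a_j-a_\ell\le3\log(j/\ell)\qquad(1\le\ell\le j).
\end{equation}
Note also that $w\le\theta_0\le ew$.

\begin{lemma}\label{windows}
We have $\sum_{\ell\in\mathbb Z}\theta_\ell^2\le C$ on $\rr$. For $\ell\ne0$,
\[
\|\theta_\ell\|_2^2\le12/|\ell|,\qquad \theta_\ell^2*\theta_\ell^2\ge c/|\ell|\quad\text{on }I_\ell .
\]
\end{lemma}
\begin{proof}
By symmetry, take $\ell\ge1$. From \eqref{Dform},
\[
\ell^2\varphi(-|v|)\le D(a_\ell+v)\le\ell^2\varphi(|v|),
\]
and $\varphi(v)/v^2$ is increasing. Hence $D(a_\ell+v)\le\varphi(4)$ for $|v|\le4/\ell$. If $t\in I_\ell$ and $|u-t/2|\le1/\ell$, then $u$ and $t-u$ are within $4/\ell$ of $a_\ell$ by \eqref{spacing}. This proves the convolution bound.

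Similarly, $D(a_\ell\pm1/\ell)\ge\varphi(-1)=1/e$. Convexity gives $D(a_\ell+v)\ge\ell|v|/e$ for $|v|\ge1/\ell$, and therefore
\[
\theta_\ell(u)^2\le3e^{-\ell|u-a_\ell|/2}.
\]
The bound on $\|\theta_\ell\|_2$ follows. Finally, fix $u$ and let $j\ge0$ be the number of indices $\ell\ge1$ with $a_\ell\le u$. By \eqref{spacing} and $\log z\ge1-1/z$, the quantity $\ell|u-a_\ell|$ is at least $2(\ell-j-1)$ for $\ell>j$, and at least $\min(\ell,j-\ell)$ for $\ell\le j$. Summing gives the first claim.
\end{proof}

The next estimate is the reason for the choice \eqref{window}.

\begin{lemma}\label{deriv}
For every center $a$ and every integer $q\ge1$,
\[
\big|(\theta^2)^{(q)}\big|\le\big(12\sqrt{q(q+\kappa)}\big)^q\,\theta^{3/2},\qquad \|\theta^{1/2}\|_2\le\sqrt2\,\|\theta\|_2 .
\]
\end{lemma}
\begin{proof}
Let $v\in\rr$ and $z\in\mathbb C$ with $|z|\le\rho\le1/10$. We have
\[
\varphi(v+z)-\varphi(v)=(e^v-1)(e^z-1)+\varphi(z),
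\]
where $|e^z-1|\le9\rho/8\le1/8$ and $|\varphi(z)|\le\rho^2$. Also $|e^v-1|\le\varphi(v)+\sqrt{2\varphi(v)}$. For $v\ge0$ this follows from $v^2\le2\varphi(v)$, and for $v<0$ from $(1-e^v)^2\le2\varphi(v)$. Using $x\sqrt{2\varphi}\le\varphi/8+4x^2$ with $x=9\rho/8$, we obtain
\[
|\varphi(v+z)-\varphi(v)|\le\varphi(v)/4+7\rho^2 .
\]
By \eqref{Dform}, $|D(u+z)-D(u)|\le D(u)/4+7\kappa\rho^2$. Cauchy's estimate for the entire function $\theta^2=e^{-2D}$ now gives
\[
\big|(\theta^2)^{(q)}(u)\big|\le q!\,\rho^{-q}e^{14\kappa\rho^2}\theta(u)^{3/2}.
\]
Take $\rho=\frac1{10}\sqrt{q/(q+\kappa)}$, and use $q!\le q^q$ and $10e^{0.14}<12$. For the second claim, convexity gives $D(a+v)\ge2D(a+v/2)$, so $\int\theta\le2\int\theta^2$.
\end{proof}

\subsection{Concentration of exponential sums}
Let $\Sigma\subset\rr$ be a nonempty set of at most $r$ points. Let $P$ be the orthogonal projection onto the span of the functions $w(u)e^{i\nu u}$, $\nu\in\Sigma$. Fix an integer $p\ge2$ with $re^{-p}\le1/2$, and put
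\[
K=3\cdot10^4\,p .
\]
Given a center $a$ and $\xi\in\rr$, let $d_1\le d_2\le\cdots$ be the moduli of the numbers
\[
\lambda_\nu=i(\nu-\xi)-y,\qquad\nu\in\Sigma .
\]
We call $\xi$ \emph{regular} if $d_j\ge Kj$ for all $j$. The following theorem shows that the range of $P$ is almost orthogonal to the local window modulated to any regular frequency. No gap between the points of $\Sigma$ is assumed.

\begin{theorem}\label{conc}
For every center $a$ and every regular $\xi$,
\begin{equation}\label{conc1}
\|P(\theta e^{i\xi u})\|_2\le3re^{-p}\,(K/d_1)^{p/2}\,\|\theta\|_2 .
\end{equation}
Moreover,
\begin{equation}\label{conc2}
\|P\theta\|_{\HS}^2\le\big(Kr\,\mathbf 1_{\{|y|<Kr\}}+9Kr^3e^{-2p}\big)\|\theta\|_2^2 .
\end{equation}
\end{theorem}
\begin{proof}
Let $\psi=wf$ be a unit vector in the range of $P$, and put $\chi=Efe^{-i\xi u}$. Then
\[
\langle\psi,\theta e^{i\xi u}\rangle=\int\theta^2\chi,\qquad\|\theta\chi\|_2=1 .
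\]
The function $\chi$ is a combination of the exponentials $e^{\lambda_\nu u}$. It is therefore annihilated by the differential operator $\prod_{\nu\in\Sigma}(1-\lambda_\nu^{-p}\partial^p)$. Expanding the product gives
\[
\chi=\sum_{\emptyset\ne J\subset\Sigma}(-1)^{|J|+1}\Big(\prod_{\nu\in J}\lambda_\nu^{-p}\Big)\partial^{p|J|}\chi .
\]
Multiply by $\theta^2$ and integrate by parts. There are no boundary terms, because the derivatives of $\theta^2$ decay doubly exponentially. Lemma \ref{deriv} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{expand}
\Big|\int\theta^2\chi\Big|\le\sqrt2\,\|\theta\|_2\sum_{J\ne\emptyset}\ \prod_{\nu\in J}\Big(\frac{M_{|J|}}{|\lambda_\nu|}\Big)^p,
\qquad M_q^2=144\,pq(pq+\kappa).
\end{equation}

Fix $J$ with $|J|=q$, and let $b_1\le\dots\le b_q$ be the moduli $|\lambda_\nu|$, $\nu\in J$. Regularity gives $b_j\ge d_j\ge Kj$. Since $b_j\ge|y|\ge\kappa-1$ and $b_j\ge1$, we also have $\kappa\le2b_j$. As $q/j\ge1$ and $pj/b_j\le1$,
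\[
\frac{M_q^2}{b_j^2}\le144\Big(\frac{p^2q^2}{b_j^2}+\frac{2pq}{b_j}\Big)\le432\,\frac{q^2}{j^2}\cdot\frac{pj}{b_j}.
\]
We bound the last factor by $p/K$ for $j\ge2$, and by $p/d_1$ for $j=1$. Since $q^q/q!\le e^q$ and $432e^4<3\cdot10^4$,
\[
\prod_{j=1}^q\frac{M_q^2}{b_j^2}\le\Big(\frac{432e^2p}K\Big)^q\frac K{d_1}\le e^{-2q}\frac K{d_1}.
\]
There are at most $r^q$ sets of size $q$. Thus the sum in \eqref{expand} is at most $2re^{-p}(K/d_1)^{p/2}$, which proves \eqref{conc1}.

Next, Plancherel's theorem applied to an orthonormal basis of the range of $P$ gives
\[
\|P\theta\|_{\HS}^2=\frac1{2\pi}\int\|P(\theta e^{i\xi u})\|_2^2\,d\xi .
\]
If $|y|\ge Kr$, every $\xi$ is regular. In general, an irregular $\xi$ is the midpoint of an open interval of length $2Kj$ containing at least $j$ points of $\Sigma$, for some $j$. Any compact set of irregular points is covered by finitely many such intervals, and we may discard intervals until no point lies in more than two. Hence the irregular set has measure at most $4Kr$. On this set we bound the integrand by $\|\theta\|_2^2$. On the regular set we use \eqref{conc1} and
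\[
(K/d_1)^p\le\sum_{\nu\in\Sigma}\min\big(1,K^2/(\nu-\xi)^2\big).
\]
The right side has integral at most $4Kr$, and \eqref{conc2} follows.
\end{proof}

\section{Recovery analysis}\label{s3}

\subsection{Random sampling}
The only probabilistic input is the following refinement of the Rudelson--Vershynin theorem \cite{RV}, due to Brugiapaglia, Dirksen, Jung and Rauhut.

\begin{theorem}[{\cite[Theorem 1.1]{BDJR}}]\label{bdjr}
There are absolute constants $\epsilon_0,c_0,c_1>0$ with the following property. Let $Z_1,\dots,Z_m$ be independent copies of a random vector $Z\in\mathbb C^N$ whose entries have modulus at most one. Let $k\ge2$, $\mathcal T\subset\{\vc:\|\vc\|_1\le\sqrt k\}$ and $0<\epsilon<\epsilon_0$. If $m\ge c_0\epsilon^{-2}k\log(eN)\log^2(k/\epsilon)$, then with probability at least $1-2e^{-\epsilon^2m/k}$,
\[
\sup_{\vc\in\mathcal T}\Big|\frac1m\sum_{i=1}^m|\langle\vc,Z_i\rangle|^2-\mathbb E|\langle\vc,Z\rangle|^2\Big|
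\le c_1\epsilon\Big(1+\sup_{\vc\in\mathcal T}\mathbb E|\langle\vc,Z\rangle|^2\Big).
\]
\end{theorem}

Let $t_i=\pm T\gamma_i$ with independent random signs, so that the $t_i$ are independent and uniform on $[-T,T]$. The signs serve only in the analysis. Define
\begin{gather*}
\|g\|_T^2=\frac1{2T}\int_{-T}^T|g|^2,\qquad \|g\|_m^2=\frac1m\sum_{i=1}^m|g(t_i)|^2,\\
\|g\|_W=\frac1{2\pi}\int|\widehat g|,\qquad \tau_\Lambda(g)=\frac1{2\pi}\int_{|\xi|>\Lambda}|\widehat g| .
\end{gather*}

\begin{lemma}\label{sampling}
Let $k\ge2$, $\Lambda\ge1$ and $0<\delta<1$. Suppose that
\[
m\ge Ck\big(\log^2k\,\log(\Lambda Tk)+\log(2/\delta)\big).
\]
With probability at least $1-\delta$, every continuous $g\in L^1(\rr)$ with $\widehat g\in L^1(\rr)$ satisfies
\[
\|g\|_T\le2\|g\|_m+4k^{-1/2}\|g\|_W+3\tau_\Lambda(g).
\]
\end{lemma}
\begin{proof}
Let $\xi_1,\dots,\xi_N$ be the multiples of $1/(T\sqrt k)$ in $[-\Lambda,\Lambda]$, and write $g_{\vc}(t)=\sum_jc_je^{i\xi_jt}$. Apply Theorem \ref{bdjr} with a small fixed $\epsilon$ to
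\[
\mathcal T=\{\vc:\|\vc\|_1\le\sqrt k,\ \|g_{\vc}\|_T=1\}.
\]
With probability at least $1-\delta$, we get $\|g_{\vc}\|_m^2\ge1/2$ on $\mathcal T$. By homogeneity, every $\vc$ then satisfies
\[
\|g_{\vc}\|_T\le\sqrt2\,\|g_{\vc}\|_m+k^{-1/2}\|\vc\|_1 .
\]
In the Fourier inversion formula for $g$, discard the frequencies $|\xi|>\Lambda$ and round the others to the grid. This produces $\vc$ with $\|\vc\|_1\le\|g\|_W$ and $|g-g_{\vc}|\le k^{-1/2}\|g\|_W+\tau_\Lambda(g)$ on $[-T,T]$. The triangle inequality completes the proof.
\end{proof}

\subsection{Null space property}
From now on $1\le s\le n$, $0<\delta<1$, and
\begin{equation}\label{params}
L=C_1\log(2s),\qquad \beta=C_2\sqrt s\,L^2 ,
\end{equation}
where $C_1$ and $C_2$ are absolute constants fixed in the next proof. We assume that
\begin{equation}\label{mbound}
m\ge Cs\log^2(2s)\Big(\log^2(2s)\log(2n+\Omega)+\log(2/\delta)\Big).
\end{equation}
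For $\Omega=2\pi n$ and $\delta=1/n$, this is the condition $m\ge Cs\log^4(2s)\log(2n)$ of the introduction. For a set $S$ of indices, let $P_S$ be the projection $P$ associated with $\Sigma=\{\pm\nu_j/T:j\in S\}$.

\begin{theorem}\label{nsp}
Under \eqref{params} and \eqref{mbound}, there is an event $\mathcal E$ of probability at least $1-\delta$ on which the following holds. For every matrix \eqref{gen} with at most $n$ frequencies in $(0,\Omega]$, every nonempty $S$ with $|S|\le s$, and every real vector $\vh$,
\begin{align}
\|P_SH(\vh)\|_*&\le\tfrac16\Psi(\vh)+\beta\|A\vh\|_2,\label{nsp1}\\
\|f_{\vh}\|_{L^2[0,1/4]}&\le C\big(\|A\vh\|_2+\Psi(\vh)/\beta\big).\label{nsp2}
\end{align}
\end{theorem}
\begin{proof}
Put $r=2s$ and $p=\lceil C_0\log r\rceil$, where $C_0\ge3$ is chosen below. Let
\[
K=3\cdot10^4p,\qquad\eta=9Kr^3e^{-2p},\qquad B=\lceil\sqrt{Kr}\rceil,\qquad k=C_2^2sL^2 .
\]
Since $\eta\le9Ke^{-p}$, a large $C_0$ makes $\eta$ smaller than any given constant, uniformly in $s$. We assume $\eta\le1$. Given $C_0$, choose $C_1$ so that $L\ge3\log(B+1)$ for all $s$. Then \eqref{spacing} gives $a_{B+1}\le2L$, and hence
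\begin{equation}\label{inside}
I_\ell\subset[-T,T]\quad\text{for }|\ell|\le B,\qquad |y_\ell|\ge\ell^2-1\ge Kr\quad\text{for }|\ell|>B .
\end{equation}
In Steps 1--3, the constants $C$ do not depend on $C_0,C_1,C_2$. Write $H=H(\vh)$ and $g(t)=f_{\vh}(t/T)$, and define
\[
V_\ell=(w\theta_\ell)*(w\theta_\ell),\qquad g_\ell=V_\ell\,g .
\]

\emph{Step 1: the penalty controls the local spectra.}
The operator $H$ has finite rank and a real symmetric kernel. Thus $H=\sum_j\varrho_j\,\psi_j\otimes\psi_j$, with real orthonormal $\psi_j$ and $\sum_j|\varrho_j|=\Psi(\vh)$. Integrating the kernel against $\theta_\ell(u)\theta_\ell(v)e^{-i\xi(u+v)}$ gives
\begin{equation}\label{spec}
\widehat{g_\ell}(\xi)=\sum_j\varrho_j\,\widehat{\theta_\ell\psi_j}(\xi)^2 .
\end{equation}
By Plancherel's theorem and Lemma \ref{windows},
\begin{equation}\label{wiener}
\sum_{\ell\in\mathbb Z}\|g_\ell\|_W\le\sum_j|\varrho_j|\sum_\ell\|\theta_\ell\psi_j\|_2^2\le C\Psi(\vh).
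\end{equation}

To bound the high frequencies, apply \eqref{conc1} to the set of all the points $\pm\nu_j/T$, with parameters $r'=2n$, $p'=\lceil\log(6n)\rceil$ and $K'=3\cdot10^4p'$. The corresponding range contains every $\psi_j$. If $|\xi|\ge2\Omega+4K'n$, then $d_1\ge|\xi|/2\ge K'r'$, so $\xi$ is regular. For such $\xi$, \eqref{conc1} and \eqref{spec} give
\[
|\widehat{g_\ell}(\xi)|\le4K'^2\xi^{-2}\|\theta_\ell\|_2^2\,\Psi(\vh).
\]
By \eqref{basic} and Lemma \ref{windows}, $\sum_{|\ell|\le B}\|\theta_\ell\|_2^2\le CL$. With $\Lambda=2\Omega+4K'n+K'^2L\sqrt k$, we obtain
\begin{equation}\label{tail}
\sum_{|\ell|\le B}\tau_\Lambda(g_\ell)\le Ck^{-1/2}\Psi(\vh).
\end{equation}

\emph{Step 2: the samples control the inner pieces.}
Let $\mathcal E$ be the event of Lemma \ref{sampling} for these values of $k$ and $\Lambda$. It does not depend on the frequencies. Since $g$ is even, $\|g\|_m=\|A\vh\|_2$. Also
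\[
\sum_\ell\|V_\ell\|_\infty\le\sum_\ell\|w\theta_\ell\|_2^2\le CL .
\]
Summing the inequality of Lemma \ref{sampling} over $\ell$ and using \eqref{wiener} and \eqref{tail}, we find that on $\mathcal E$
\begin{equation}\label{inner}
\sum_{|\ell|\le B}\|g_\ell\|_T\le C\big(L\|A\vh\|_2+k^{-1/2}\Psi(\vh)\big).
\end{equation}
By \eqref{basic}, $V_0\ge V\ge cL$ on $[-L,L]$. Hence $\|g_0\|_T\ge cL\|f_{\vh}\|_{L^2[0,1/4]}$. Since $\beta=L\sqrt k$, this proves \eqref{nsp2}.

\emph{Step 3: the local pieces control $P_SH$.}
Let $H_\ell$ have kernel $H(u,v)\mathbf 1_{I_\ell}(u+v)$. Then $H=\sum_\ell H_\ell$ in the Hilbert--Schmidt norm. As $P_S$ has rank at most $r$, it follows that $\|P_SH\|_*\le\sum_\ell\|P_SH_\ell\|_*$. On $I_0$ we have $V_0\ge V\ge c$, so
\[
\|P_SH_0\|_*\le\sqrt r\,\Big(\int_{I_0}Vg^2\Big)^{1/2}\le C\sqrt r\,\|g_0\|_{L^2(I_0)} .
\]

For $\ell\ne0$, put $e_\ell(t)=E_\ell(t/2)^2$. Then
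\[
w(u)w(v)=\theta_\ell(u)\theta_\ell(v)e_\ell(u+v),\qquad V_\ell=e_\ell\cdot(\theta_\ell^2*\theta_\ell^2).
\]
Thus $H_\ell=\theta_\ell R_\ell$, where $R_\ell$ has kernel $(e_\ell g\mathbf 1_{I_\ell})(u+v)\,\theta_\ell(v)$. Lemma \ref{windows} gives
\[
\|R_\ell\|_{\HS}=\|\theta_\ell\|_2\|e_\ell g\|_{L^2(I_\ell)}\le C|\ell|\,\|\theta_\ell\|_2\|g_\ell\|_{L^2(I_\ell)}\le C\,\frac{\|g_\ell\|_{L^2(I_\ell)}}{\|\theta_\ell\|_2}.
\]
We now use $\|P_SH_\ell\|_*\le\|P_S\theta_\ell\|_{\HS}\|R_\ell\|_{\HS}$, together with \eqref{conc2} and \eqref{inside}. For $|\ell|\le B$, including $\ell=0$ by the previous paragraph,
\[
\|P_SH_\ell\|_*\le C\sqrt{KrT}\,\|g_\ell\|_T .
\]
For $|\ell|>B$, the interval $I_\ell$ has length at most $6$ and $\|g_\ell\|_\infty\le\|g_\ell\|_W$, so
\[
\|P_SH_\ell\|_*\le C\sqrt\eta\,\|g_\ell\|_W .
\]
Summing, and applying \eqref{wiener} and \eqref{inner}, we arrive at
\[
\|P_SH\|_*\le C\sqrt{KrT}\,\big(L\|A\vh\|_2+k^{-1/2}\Psi(\vh)\big)+C\sqrt\eta\,\Psi(\vh).
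\]

\emph{Step 4: choice of constants.}
With $C$ as in the last display, fix $C_0$ so that $C\sqrt\eta\le1/12$, and then fix $C_1$ as above. Now $KrT=O(sL^2)$, so we can fix $C_2\ge2$ with $C\sqrt{KrT}\le\sqrt k/12$. This gives \eqref{nsp1}. Finally,
\[
k=O(s\log^2(2s)),\qquad\log k=O(\log(2s)),\qquad\log(\Lambda Tk)=O(\log(2n+\Omega)).
\]
Hence \eqref{mbound} implies the hypothesis of Lemma \ref{sampling}.
\end{proof}

\subsection{Exact recovery in the noise-free case}
The null space property shows that $\Psi$ grows at a linear rate away from any sparse vector.

\begin{theorem}\label{exact}
Assume \eqref{params} and \eqref{mbound}. On the event $\mathcal E$, for every matrix \eqref{gen} and all $\bx,\vh\in\rr^n$,
\begin{equation}\label{growth}
\Psi(\bx+\vh)-\Psi(\bx)\ge\tfrac12\Psi(\vh)-3\beta\|A\vh\|_2-6L\sigma_s(\bx).
\end{equation}
In particular, every $s$-sparse $\bx$ is the unique solution of \eqref{P0} with $\vb=A\bx$.
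\end{theorem}
\begin{proof}
Let $S$ index $s$ largest entries of $\bx$, and let $\bx_S$ be the restriction of $\bx$ to $S$. Write $P=P_S$, $P^\perp=I-P$ and $H=H(\vh)$. Then $H(\bx_S)=PH(\bx_S)P$. The pinching inequality $\|X\|_*\ge\|PXP\|_*+\|P^\perp XP^\perp\|_*$ gives
\[
\Psi(\bx_S+\vh)\ge\Psi(\bx_S)-\|PHP\|_*+\|P^\perp HP^\perp\|_* .
\]
Since $P^\perp HP^\perp=H-PH-P^\perp HP$ and $\|HP\|_*=\|PH\|_*$, the right side is at least $\Psi(\bx_S)+\Psi(\vh)-3\|PH\|_*$. Now apply \eqref{nsp1}. By Lemma \ref{sdp}, replacing $\bx_S$ by $\bx$ changes each side by at most $3L\sigma_s(\bx)$. This proves \eqref{growth}. If $\bx$ is $s$-sparse and $A\vh=\mathbf 0$ with $\vh\ne\mathbf 0$, its right side is positive.
\end{proof}

\subsection{Robust recovery in the noisy case}
The next result allows arbitrary noise, and model \eqref{P1} does not need to know its size.

\begin{theorem}\label{robust}
Assume \eqref{params} and \eqref{mbound}. On the event $\mathcal E$, consider any matrix \eqref{gen}, any $\bx\in\rr^n$ and any data $\vb=A\bx+\vn$. If $\cG(\wx)\le\cG(\bx)+\Delta$ with $\Delta\ge0$, then
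\begin{align}
\Psi(\wx-\bx)&\le2\Delta+16\beta\|\vn\|_2+12L\sigma_s(\bx),\label{rob1}\\
\|f_{\wx}-f_{\bx}\|_{L^2[0,1/4]}&\le C\Big(\|\vn\|_2+\frac{\sigma_s(\bx)}{\sqrt s}+\frac\Delta\beta\Big).\label{rob2}
\end{align}
In particular, every minimizer of \eqref{P1} satisfies these bounds with $\Delta=0$.
\end{theorem}
\begin{proof}
Let $\vh=\wx-\bx$. We have $\|A\wx-\vb\|_2-\|A\bx-\vb\|_2\ge\|A\vh\|_2-2\|\vn\|_2$. Adding $4\beta$ times this inequality to \eqref{growth} gives
\[
\tfrac12\Psi(\vh)+\beta\|A\vh\|_2\le\Delta+8\beta\|\vn\|_2+6L\sigma_s(\bx).
\]
This implies \eqref{rob1}. Combining it with \eqref{nsp2} and $L/\beta\le1/\sqrt s$ gives \eqref{rob2}.
\end{proof}

Because $\mathcal E$ does not depend on the frequencies, the true frequencies need not belong to the dictionary. The resulting mismatch error is exponentially small in $n$.

\begin{corollary}\label{offgrid}
Let $\Omega\ge1$ and $n\ge\max(s,C\Omega\log(2\Omega))$. Assume \eqref{params} and \eqref{mbound}, and let $\mathcal E$ be the event of Theorem \ref{nsp} with $2n$ in place of $n$. On $\mathcal E$, the following holds for every matrix \eqref{gen} and every sum $f(t)=\sum_{j=1}^sc_j\cos(\nu_j't)$ with $\nu_j'\in(0,\Omega]$. If $b_i=m^{-1/2}f(\gamma_i)+n_i$, where $\vn=(n_i)$ is the noise, then any minimizer $\wx$ of \eqref{P1} satisfies
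\[
\|f_{\wx}-f\|_{L^2[0,1/4]}\le C\big(\|\vn\|_2+2^{-n}\|\vc\|_1\big).
\]
\end{corollary}
\begin{proof}
Add the frequencies $\nu_j'$ to the dictionary, so that $f=f_{\bx}$ with $\bx$ $s$-sparse. The value of $\cG$ on the original vectors is unchanged. Replace each $\cos(\nu_j't)$ by its Lagrange interpolant in the variable $\nu$ at the nodes $\nu_1,\dots,\nu_n$. This gives a vector $\vx'$ supported on the original dictionary. The remainder formula gives
\[
\|A(\vx'-\bx)\|_2\le\|\vc\|_1\,\Omega^n/n! .
\]

Let $\mathcal K(\nu)$ be the operator with kernel $w(u)w(v)\cos(\nu(u+v)/T)$. Differentiate $n$ times, expand $(u+v)^n$, and use $(|u|/T)^q\le q!\,(4\Omega)^{-q}e^{\Omega|u|/L}$. This yields
\[
\|\mathcal K^{(n)}(\nu)\|_*\le(n+1)!\,(4\Omega)^{-n}M,\qquad M=\int w^2e^{2\Omega|u|/L}du .
\]
Since $Q(u)\ge\frac12e^{|u|-L}$ and $\int w\le CL$, we have $M\le CLe^{C\Omega\log(2\Omega)}$. The remainder formula, applied to real linear functionals of $\mathcal K$, gives $\Psi(\vx'-\bx)\le(n+1)4^{-n}M\|\vc\|_1$. By the assumption on $n$,
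\[
\cG(\wx)\le\cG(\vx')\le\cG(\bx)+C\beta2^{-n}\|\vc\|_1 .
\]
The claim follows from \eqref{rob2} for the enlarged dictionary.
\end{proof}

\section{Numerical scheme and global minimizers of the $TH$ model}\label{s4}
We return to the matrix \eqref{DCT} with $F\ge1$. To identify the support from an approximate minimizer, we need a lower bound for $\Psi$.

\begin{lemma}\label{lower}
For all $\vx\in\rr^n$, $\|\vx\|_\infty\le C_3(4nF)^{2n}\Psi(\vx)$, where $C_3$ is an absolute constant.
\end{lemma}
\begin{proof}
Let $\tau=1/(8n)$. The $2n$ points $e^{\pm i\nu_j\tau}$ have arguments in $[-\pi/4,\pi/4]$ and mutual distances at least $1/(2nF)$. The Lagrange polynomial $\sum_{q<2n}c_qz^q$ for the node $e^{i\nu_j\tau}$ therefore has $\sum_q|c_q|\le(4nF)^{2n}$. It satisfies
\[
\tfrac12x_je^{i\nu_jt}=\sum_qc_qf_{\vx}(t+q\tau).
\]
Taking norms in $L^2[0,1/4]$ gives $|x_j|\le4(4nF)^{2n}\|f_{\vx}\|_{L^2[0,1/2]}$. By \eqref{basic}, $\|f_{\vx}\|_{L^2[0,1/2]}\le C\|H(\vx)\|_{\HS}\le C\Psi(\vx)$.
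\end{proof}

Algorithm \ref{alg} uses \eqref{P1} to choose the binary variable $\vomega$ of \cite{YMNW}. Its last step is the $\vx$-update of their BCD method.

\begin{algorithm}
\caption{Windowed Hankel initialization for BCD-TH}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $F$, $\gamma_1,\dots,\gamma_m$, $\vb$, $s$, $\mu\in(0,1)$
\STATE Set $\Delta=\mu/(4C_3(4nF)^{2n})$ and find $\wx$ with $\cG(\wx)\le\min_{\|\vx\|_\infty\le1}\cG(\vx)+\Delta$
\STATE Set $\omega_j=1$ if $|\widehat x_j|>\mu/2$, and $\omega_j=0$ otherwise
\RETURN $\arg\min_{A\vx=\vb}\|(\mathbf 1-\vomega)\circ\vx\|_2^2$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{poly}
Assume \eqref{params} and \eqref{mbound} with $\Omega=2\pi n$. On the event $\mathcal E$, let $F\ge1$, let $\bx$ be $(s,\mu)$-sparse with $\|\bx\|_\infty\le1$, and let $\vb=A\bx$.
\begin{enumerate}
\item Steps 1 and 2 of Algorithm \ref{alg} find the support of $\bx$. They can be carried out in time polynomial in $m$, $n$, $\log F$ and $\log(1/\mu)$, using polynomially many binary digits of the input.
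\item The least squares problem in step 3 has the unique solution $\bx$.
\item Let $\varsigma$ be the least singular value among the submatrices of $A$ with at most $2s$ columns. Then $\varsigma>0$. For every threshold $0<\mu'\le\mu\varsigma/(\sqrt s\,\|A\|_2)$, the vector $\bx$ is the unique global minimizer of $\Phi_{\mu'}$ subject to $A\vx=\vb$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\cG(\wx)\le\cG(\bx)+\Delta$. By \eqref{rob1} and Lemma \ref{lower}, $\|\wx-\bx\|_\infty\le\mu/2$. Hence $\vomega$ is the indicator of the support of $\bx$.

For the running time, note that $\cG$ can be evaluated to any accuracy in time polynomial in the number of digits requested and the size of the instance. Indeed, the entries of $\Gamma_\pm$ are integrals of functions that are analytic and doubly exponentially decaying in a strip, so the trapezoidal rule converges exponentially. The first formula of Lemma \ref{sdp} then requires only square roots and eigenvalues of symmetric matrices. Given such an evaluation o, the ellipsoid method minimizes a convex function over a box to accuracy $\Delta$ in time polynomial in the dimension and $\log(1/\Delta)$ \cite[Theorem 4.3.13]{GLS}. Applying it to $[-2,2]^n$ proves the first claim.

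By Theorem \ref{exact}, distinct $s$-sparse vectors have distinct measurements. Hence any $2s$ or fewer columns of $A$ are independent, and $\varsigma>0$. The minimum in step 3 is zero, and any minimizer vanishes off the support of $\bx$, so it equals $\bx$.

For the last claim, note that $\mu'\le\mu$, so $\Phi_{\mu'}(\bx)=\|\bx\|_0$. Suppose that $A\vx=\vb$ and $\Phi_{\mu'}(\vx)\le\|\bx\|_0$, and let $J=\{j:|x_j|>\mu'\}$. Then $|J|\le\|\bx\|_0$ and $\|\vx_{J^c}\|_2\le\mu'\sqrt s$. From $A(\vx_J-\bx)=-A\vx_{J^c}$ we obtain
\[
\|\vx_J-\bx\|_2\le\|A\|_2\,\mu'\sqrt s/\varsigma\le\mu .
\]
Therefore $J$ contains the support of $\bx$. The bound on $\Phi_{\mu'}(\vx)$ then forces $J$ to equal this support and $\vx_{J^c}$ to vanish. Thus $\vx=\bx$.
\end{proof}

\section{Conclusions}\label{s5}
We have shown that the coherence of the randomly oversampled DCT matrix does not prevent efficient exact recovery from noise-free data. With high probability, $O(s\log^4(2s)\log(2n))$ uniform random measurements allow one convex penalty to recover all $s$-sparse vectors, for every $F\ge1$ and without separation. The same penalty gives an $F$-independent noise bound for the cosine sum on a quarter of the sampling interval. For $(s,\mu)$-sparse signals, it also provides a starting point from which BCD reaches the global minimizer of the $TH$ model when the threshold is sufficiently small.

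The results are theoretical, and we report no numerical experiments. The absolute constants in the proofs are large, and the precision needed to identify the support grows with $F$. It remains open whether the logarithmic factors can be reduced, whether a fast least squares iteration has the same guarantee, and whether the method extends to frequencies in several dimensions.

\end{document}
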